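# Smoothness Thresholds for Convergence of Objective Values in the Projected Gradient Type Method of Centers

Claude

*Autonomous unpublished manuscript*

**Abstract** The projected gradient type method of centers of Shi, Zhou and Hu lets the objective increase while the iterates are infeasible. Under their nondegeneracy condition, we ask when the objective values of a bounded run converge. In $R^n$, $n\ge3$, data of class $C^{n-1}$ suffice, and an example using the tolerance allowed in the line search shows that $C^{n-2}$ does not. With exact line search and $n\ge6$, the values can still cluster at a whole interval for $C^{n-5}$ data and two constraints. With exact line search, one inequality constraint and gradients of concave modulus $\omega$, convergence is guaranteed in all dimensions if and only if $\int_0^1\omega(t)^3t^{-2}dt<\infty$. The critical Hölder exponent in that setting is thus $1/3$.

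**Key words** constrained optimization, method of centers, exact line search, Morse-Sard theorem, counterexample.

**Classification** AMS(2020) 90C30, 49M37, 58K05

## 1. Introduction

Methods of centers of phase I-phase II type [1, 2, 3] need neither a feasible starting point nor a penalty factor. In exchange, they allow the objective to rise in proportion to the current constraint violation. Their general theory shows that cluster points are stationary, and a recent related method has a complexity bound for the stationarity residual [4]. However, such results do not say whether the cluster points share one objective value, which is automatic for a feasible descent method.

We study this question for the method of Shi, Zhou and Hu [3]. The problem is

$$\text{(NP)}\qquad \min f(x)\quad\text{s.t. } g_j(x)\le0,\ j\in L=L_1\cup L_2;\quad a_i^Tx=b_i,\ i\in M,$$

with $x\in R^n$, finite index sets and $L_1\cap L_2=\emptyset$. The iterates stay in the set $R_1$ defined by the constraints in $L_1\cup M$. The other constraints enter the merit function

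$$f(x,x')=\max\{f(x)-f(x')-r\varphi(x');\ g_j(x)-\varphi(x'),\ j\in L_2\},$$

where $r>0$ and $\varphi=\max\{0;\ g_j,\ j\in L_2\}$. For nondegenerate $C^1$ data, [3, Th. 3.1] states that each cluster point is a Kuhn-Tucker (K-T) point, under any of three stepsize rules. We prove the following for bounded runs on nondegenerate problems.

1. Let $n\ge3$. The values $f(x^k)$ converge for all $C^p$ data and all admissible stepsizes and tolerances if and only if the integer $p$ is at least $n-1$ (Theorems 3.1 and 4.1).
2. Let $n\ge6$. Exact line search lowers this order by at most three: the values may diverge for $f\in C^{n-5}$ and two $C^\infty$ constraints, one of which is nowhere active (Theorem 4.2). For the Armijo rule, in contrast, locally Lipschitz gradients suffice in every dimension (Theorem 3.1).
3. For exact line search and one inequality constraint, the integral test in the abstract guarantees convergence. Whenever the test fails, there is a counterexample in $R^6$ with a convex constraint (Theorems 3.1 and 4.3).

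The examples are the main contribution. The closest earlier one is due to Ríos-Zertuche [5], who adapted Whitney's function [6] to make the values of the subgradient method cluster at an interval. There the function is nonsmooth and no line search is made. We know of no earlier example of this behavior for a phase I-phase II method.

Several devices are borrowed. Mascarenhas [7] prescribes the iterates first and then interpolates the data. Bolte and Pauwels [8] use convex functions with nearly polygonal level sets against exact line search. Storing a program in the digits of a real number comes from symbolic dynamics, see Moore [9]. Deducing convergence of values from a Sard property is also standard, see the discussion in [5].

## 2. Definitions and Notations

For $J\subseteq L$, let $N$ be the matrix with columns $\nabla g_j(x)$, $j\in J$, and $a_i$, $i\in M$. Put
$$J(x,\delta)=\{j\in L_1\mid g_j(x)\ge-\delta\}\cup\{j\in L_2\mid g_j(x)-\varphi(x)\ge-\delta\}.$$
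The nondegeneracy condition of [3] is:

(H) For each $x\in R_1$ and $J=J(x,0)$, the columns of $N$ are independent.

When $N$ has independent columns, let $B=N(N^TN)^{-1}$ and $u=-B^T\nabla f$, and let $P$ be the orthogonal projector onto $\ker N^T$. For $j\in J$ put
$$v_j=\begin{cases}u_j,&u_j<0,\\-g_j,&u_j\ge0,\ g_j\le0,\\ \varphi-g_j,&u_j\ge0,\ g_j>0,\end{cases}\tag{2.1}$$
and put $v_i=0$ for $i\in M$. With $\mathbf 1$ equal to $1$ on $J$ and $0$ on $M$, the direction $d$ of [3] is given by
$$\alpha=\|P\nabla f\|^2+u^Tv+r\varphi,\qquad \rho=\frac{\alpha}{1+|u^T\mathbf 1|},\qquad d=-P\nabla f+B(v-\rho\mathbf 1).\tag{2.2}$$

**Definition 2.1** *A modulus is a concave increasing bijection $\omega$ of $[0,\infty)$. A function is of class $C^{1,\omega}$ if on each bounded set its gradient has modulus of continuity $C\omega$ for some $C$. We write*
$$\ell=\omega^{-1},\qquad I(\omega)=\int_0^1\frac{\omega(t)^3}{t^2}\,dt .$$

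The function $\ell$ is convex, so $\ell(q)/q$ is nondecreasing. Functions with locally Lipschitz gradient lie in every class $C^{1,\omega}$. Fubini's theorem gives $I(\omega)=3\int_0^{\omega(1)}q^2(1/\ell(q)-1)\,dq$, and hence
$$I(\omega)<\infty\iff\int_0^1\frac{q^2}{\ell(q)}\,dq<\infty.\tag{2.3}$$

We use three known results.

**Lemma 2.1** (Whitney [10]; see also [11, Ch. VI]) *Let $K\subset R^m$ be compact and let $F:K\to R$ satisfy $|F(a)-F(b)|\le C\|a-b\|^D$. For each integer $1\le p<D$, $F$ has a $C^p$ extension to $R^m$ with $\nabla F=0$ on $K$. Its gradient can be taken Lipschitz if $D=2$. The extension can be taken $C^\infty$ if the inequality holds for every $D$, with $C$ depending on $D$.*

**Lemma 2.2** (Assouad [12, Prop. 4.4]) *If $1<D<m$, there are $C>0$ and $\gamma:[0,1]\to R^m$ with $\gamma(0)=0$ and*
$$C^{-1}|\theta-\theta'|\le\|\gamma(\theta)-\gamma(\theta')\|^D\le C|\theta-\theta'|.$$

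**Lemma 2.3** (Azagra, Le Gruyer and Mudarra [13, Th. 4.11]) *Let distinct points $y_k\in R^m$, numbers $G_k$ and vectors $p_k$ satisfy, for some $C>0$ and all $j,k$,*
$$G_j-G_k-p_k^T(y_j-y_k)\ge\|p_j-p_k\|\,\ell(\|p_j-p_k\|/C).$$
*Then some convex $G\in C^{1,\omega}(R^m)$ has $G(y_k)=G_k$ and $\nabla G(y_k)=p_k$ for all $k$.*

## 3. Algorithm and Convergence of Its Objective Values

**Algorithm** [3]

**Step 0** Choose $x^0\in R_1$; $\alpha_1,\alpha_2,\beta\in(0,1)$; $\delta_0,\tau>0$; and tolerances $0\le\epsilon_k\to0$. Put $k=0$.

**Step 1** Multiply $\delta_k$ by $\alpha_1$ as often as needed to have $\det N^TN\ge\delta_k$ at $x^k$, where $J=J(x^k,\delta_k)$.

**Step 2** Compute $\alpha$, $\rho_k$ and $d^k$ by (2.2). Stop if $\alpha=0$.

**Step 3** Write $\varphi_k=\varphi(x^k)$ and $\psi_k(t)=f(x^k+td^k,x^k)$. Considering only those $t$ with $x^k+td^k\in R_1$, choose $t_k>0$ by a fixed one of the following rules.

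- *Rule 1:* $\psi_k(t_k)\le0$ and $\psi_k(t_k)\le\min_{t\ge0}\psi_k(t)+\epsilon_k$.
- *Rule 2:* $\psi_k(t_k)\le0$, and $t_k$ is within $\epsilon_k$ of a minimizer of $\psi_k$ on $[0,\tau]$.
- *Rule 3 (Armijo):* $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\psi_k(t)\le\alpha_2tf_k^*$, where, at $x^k$,
$$f_k^*=\max\{\nabla f^Td^k-r\varphi_k;\ g_j+\nabla g_j^Td^k-\varphi_k,\ j\in J\cap L_2\}.$$

**Step 4** Put $x^{k+1}=x^k+t_kd^k$ and $\delta_{k+1}=\delta_k$ or $\delta_0$. Increase $k$ and return to Step 1.

A *run* is an infinite sequence produced in this way. It is *exact* if Rule 1 or 2 is used with $\epsilon_k\equiv0$.

**Lemma 3.1** *Let (H) hold for $C^1$ data. Along a bounded run, $\delta_*=\inf\delta_k>0$, the quantities $B,u,v,\rho_k,d^k$ are bounded, and $r\varphi_k\le\alpha\le C\rho_k$. Moreover, at $x^k$,*
$$f_k^*\le-\rho_k,\qquad g_j+\nabla g_j^Td^k\le-\rho_k\ \ (j\in J\cap L_1),\qquad a_i^Td^k=0\ \ (i\in M).\tag{3.1}$$

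**Proof** By [3, Lemma 2.2], on a bounded subset of $R_1$ all sufficiently small $\delta$ pass the test of Step 1. Thus $\det N^TN\ge\delta_*>0$, and the bounds follow since $u^Tv\ge0$. By (2.2),
$$\nabla f^Td-r\varphi=-\alpha+\rho u^T\mathbf 1\le-\rho,\qquad N^Td=v-\rho\mathbf 1.$$
By (2.1), $g_j+v_j\le0$ on $J\cap L_1$ and $g_j+v_j\le\varphi$ on $J\cap L_2$. This gives (3.1). ∎

**Theorem 3.1** *Let (H) hold for $C^1$ data, and let $\{x^k\}$ be a bounded run. Then $\{f(x^k)\}$ converges in each of the following cases.*

(1) *The data are of class $C^{n-1}$.*

(2) *Rule 3 is used and the gradients are locally Lipschitz.*

(3) *The run is exact, the data are of class $C^{1,\omega}$ with $I(\omega)<\infty$, and either $|L|=1$ or $\|d^k\|^2=O(\rho_k)$.*

**Proof** Every rule gives $\psi_k(t_k)\le0$, so
$$\varphi_{k+1}\le\varphi_k,\qquad f(x^{k+1})\le f(x^k)+r\varphi_k.\tag{3.2}$$
If some $\varphi_k=0$, the values are eventually monotone. We therefore assume that all $\varphi_k>0$, in which case $\varphi_{k+1}-\varphi_k\le\psi_k(t_k)$. Put $q_k=\sqrt{\varphi_k}$.

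**Case 1** By [3, Th. 3.1], all cluster points are K-T points, so $\varphi_k\to0$. The upward steps of $f(x^k)$ then tend to zero, and its cluster values form an interval.

At a cluster point the set $A\subseteq L$ of active indices is nonempty, because the iterates are infeasible. By (H), it is a critical point of $f$ on the manifold where the constraints in $A\cup M$ hold with equality and have independent gradients. There are finitely many such manifolds, each of dimension at most $n-1$. The critical values of a $C^p$ function on a $C^p$ manifold of dimension at most $p$ form a null set [14]. So the interval is a point.

**Case 2** By Lemma 3.1, $\varphi_k-\varphi_{k+1}\ge\alpha_2t_k\rho_k\ge ct_k\varphi_k$ for some $c>0$. By (3.1), (3.2) and Taylor's formula,
$$f(x^{k+1})-f(x^k)\le t_kr\varphi_k+\min\{r\varphi_k,Ct_k^2\}\le C't_kq_k\le\frac{2C'}{c}(q_k-q_{k+1}).$$
The increases of the bounded sequence $f(x^k)$ are summable, so it converges.

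**Case 3** If $|L|=1$, then $v_1=\min\{u_1,0\}$ and $\|v\|^2\le\alpha$, which gives $\|d^k\|^2=O(\rho_k)$. Choose $K$ with $\|d^k\|\le K\sqrt{\rho_k}$ and $q_k\le K\sqrt{\rho_k}$. Enlarge it so that, within distance 1 of the run, all gradients are bounded by $K$ and have modulus $K\omega$.

For a small constant $c>0$, put $\sigma=\ell(cq_k)$ and $t=\sigma/(K\sqrt{\rho_k})$. Then
$$\|td^k\|\le\sigma\le1,\qquad t\le\ell(cq_0)/q_0\le\min\{1,\tau\},\qquad t\rho_k\ge\sigma q_k/K^2.$$
Consider the terms of $\psi_k(t)$ and the numbers $g_j(x^k+td^k)$, $j\in L_1$. All of them are nonpositive at $t=0$. By (3.1), those belonging to $f$ or to $j\in J$ are at most
$$-t\rho_k+K\sigma\omega(\sigma)\le-\sigma q_k(K^{-2}-Kc).$$
The others are at most $-\delta_*+K\sigma$. If $c$ is small enough, independently of $k$, all are at most $-\sigma q_k/(2K^2)$. In particular $x^k+td^k\in R_1$.

The exact step does at least as well, so $\varphi_k-\varphi_{k+1}\ge q_k\ell(cq_k)/(2K^2)$. Since $q/\ell(cq)$ is nonincreasing, (2.3) gives
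$$\sum_k\varphi_k\le2K^2\sum_k(q_k^2-q_{k+1}^2)\frac{q_k}{\ell(cq_k)}\le4K^2\int_0^{q_0}\frac{q^2\,dq}{\ell(cq)}<\infty.$$
Convergence follows from (3.2). ∎

## 4. Examples and Their Divergence

In this section $M=\emptyset$, and the parameters $r,\tau,\delta_0,\alpha_1$ are arbitrary and fixed.

**Definition 4.1** *A run sweeps if it is bounded and the set of cluster points of $\{f(x^k)\}$ is $[0,1]$. It is forced if, for every $k$, $t_k\le\tau$ and $t_k$ is the unique minimizer of $\psi_k$ on $[0,\infty)$.*

A forced run is the only exact run from its starting point. It also obeys Rules 1 and 2 for every sequence of tolerances.

The first example shows that Theorem 3.1(1) is sharp. Its iterates bounce between parallel pieces of the constraint boundary, and each return trip makes one step of a lattice walk along a Whitney arc.

**Theorem 4.1** *For every $n\ge3$ there is a problem satisfying (H), with $f\in C^{n-2}(R^n)$ and one constraint $g\in C^\infty$, which has a sweeping run under Rule 1 for suitable tolerances $\epsilon_k\to0$.*

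**Proof** Let $m=n-1$ and $D=m-\frac12$. Take $\gamma$ from Lemma 2.2, with image $\Gamma$. Let $Z_j$ be the set of vertices of those closed cubes of the grid $2^{-j}\mathbb Z^m$ that meet $\Gamma$. It contains $0$ and is connected by grid edges. For $w\in Z_j$ choose $\theta_j(w)$ with $\|\gamma(\theta_j(w))-w\|\le\sqrt m\,2^{-j}$. On the compact set
$$K=(\Gamma\times\{0\})\cup\bigcup_{j\ge1}(Z_j\times\{2^{-j}\})$$
define $F(\gamma(\theta),0)=\theta$ and $F(w,2^{-j})=\theta_j(w)$.

A point of the $j$-th layer is at distance at least $2^{-j-1}$ from every other point of $K$. Hence $\|\gamma(F(a))-\gamma(F(b))\|\le(1+4\sqrt m)\|a-b\|$ on $K$. By Lemmas 2.2 and 2.1, $F$ extends to a $C^{n-2}$ function with $\nabla F=0$ on $K$.

*The problem.* Write $x=(w,z)\in R^m\times R$. Consider the intervals $(-\infty,\frac14]$, $[i-\frac14,i+\frac14]$ for $1\le i<2m$, and $[2m-\frac14,\infty)$. Let $g_0\in C^\infty(R)$ equal $-z$ on the first of them and $z-i$ on the one centered at $i$, with $i=2m$ for the last. Let $\chi\in C^\infty(R)$ vanish exactly on their union. Put
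$$g=g_0(z)+\chi(z)w_1,$$
and place this constraint in $L_2$. Its gradient never vanishes, so (H) holds.

Let $c_1,\dots,c_{2m}$ be the signed coordinate vectors of $R^m$. For $1\le i\le2m$ and $j\ge\max\{5,r\}$, the intermediate value theorem gives $\xi_{ij}\in(0,2^{-j})$ with
$$(i+2/j)\,\xi_{ij}=2^{-j}(\xi_{ij}^2+r/j)/2.\tag{4.1}$$
Choose a $C^\infty$ map $\Xi:R\to R^m$, vanishing outside $\bigcup_{i=1}^{2m}(i,i+\frac14)$, with $\Xi(i+1/j)=\xi_{ij}c_i$ and $\Xi'(i+1/j)=0$. A sum of disjoint bumps will do, since their widths are of order $j^{-2}$ and their heights are at most $2^{-j}$. Let $\zeta(t)=2^{-1/t}$ for $t>0$ and $\zeta(t)=0$ otherwise. Put
$$f=F(w,\zeta(g))-g-\Xi(z)^Tw.$$

*The run.* Let $w\in Z_j$. At both $(w,-1/j)$ and $(w,i+1/j)$ we have $g=1/j$, $f=\theta_j(w)-1/j$, $u=1$ and $v=0$.

At $(w,-1/j)$, formula (2.2) gives $d=(0,r/(2j))$. The ray passes through every point $(w,i+1/j)$ and $(w,i+1/(j+1))$.

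At $(w,i+1/j)$, it gives $d=(\xi_{ij}c_i,-\rho)$ with $\rho=(\xi_{ij}^2+r/j)/2$. By (4.1), the ray passes through $(w+2^{-j}c_i,-1/j)$.

Thus two iterations can traverse any edge of $Z_j$. For $j=j_0,j_0+1,\dots$, follow a closed walk from $0$ through all of $Z_j$. Begin the next walk by moving from $(0,-1/j)$ to the appropriate point $(0,i+1/(j+1))$. In each step $g$ does not increase and $f$ changes by $O(j^{-2})$, while $r\varphi=r/j$. So $\psi_k(t_k)\le0$ if $j_0$ is large. The sequence is bounded, and its values cluster exactly at $[0,1]$.

*The tolerances.* Put $\epsilon_k=-\min_{t\ge0}\psi_k(t)$, so that Rule 1 holds. We check that this minimum exists and tends to zero.

Let $\varphi_k=1/j$, and let $x=(w,z)$ be a point of the $k$-th ray with $f(x,x^k)\le0$. Then $g(x)\le1/j$, so $-1\le z\le2m+1$. Such points form a compact set, on which $w$ varies by $O(2^{-j})$. Also $\zeta(g(x))\le2^{-j}$, and either $\Xi(z)=0$ or $0<z-i\le1/j$ for some $i$. Hence $(f+g)(x)-(f+g)(x^k)\to0$ uniformly in such $x$. A maximum of two numbers is at least their mean, so
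$$f(x,x^k)\ge\tfrac12\big[(f+g)(x)-(f+g)(x^k)-r\varphi_k\big]\to0.$$
Therefore $\epsilon_k\to0$. ∎

Exact line search leaves no such freedom of choice, so the walk must be stored in the starting point.

**Lemma 4.1** *For $m\ge2$ there are $\Phi\in C^\infty(R^{m+1})$, $F\in C^{m-1}(R^{m+1})$ and a bounded sequence with $s_{k+1}=s_k+\nabla\Phi(s_k)$ such that*
$$\nabla F(s_k)=0,\qquad F(s_{k+1})-F(s_k)=o(1/k),$$
*and the set of cluster points of $\{F(s_k)\}$ is $[0,1]$.*

**Proof** Write $s=(w,q)\in R^m\times R$. The function $F$ will depend only on $w$. Let $D=m-\frac12$ and $\lambda=2^{-m/D}<\frac12$. For $l=mi+i'$ with $0\le i'<m$, let $h_l$ be $\lambda^i$ times the $(i'+1)$-th coordinate vector. For a binary sequence $c=(c_0,c_1,\dots)$, with $c_{-1}=0$, use its Gray code to define
$$w(c)=\sum_{l\ge0}|c_l-c_{l-1}|\,h_l,\qquad F(w(c))=\sum_{l\ge0}c_l2^{-l-1}.$$
If $c$ and $c'$ first differ at place $l=mi+i'$, then
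$$\|w(c)-w(c')\|\ge\frac{1-2\lambda}{1-\lambda}\lambda^i,\qquad |F(w(c))-F(w(c'))|\le2^{-l}\le\lambda^{iD}.$$
By Lemma 2.1, $F$ extends to a $C^{m-1}$ function which is critical at every $w(c)$.

*The walk.* Say that $c$ has level $j$ if it is constant from place $j-1$ on. It is then determined by the integer $[c]_j$ with binary digits $c_0\dots c_{j-1}$, and it also has level $j+1$. A move of level $j$ changes $[c]_j$ by $\pm1$. This complements all digits from some place $l<j$ on. So it changes $w$ by $\pm h_l$, and $F$ by at most $2^{1-j}$.

Starting from $c=0$, make $\lceil2^j/j\rceil$ moves of level $j$, for $j=1,2,\dots$. Count upward until all digits are 1, then downward until all are 0, and so on. The number $2^{-j}[c]_j$ travels at least $1/j$ during level $j$, and it changes by at most $2^{-j-1}$ on passing to level $j+1$. Hence the direction reverses infinitely often, and the values of $F$ cluster exactly at $[0,1]$.

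*The program.* Give the moves $h_l$ and $-h_l$ the numbers $2l+1$ and $2l+2$. Write the numbers of the successive moves in binary, without leading zeros, each preceded by the symbol 2. This gives an infinite string $\pi$.

For any infinite string $\sigma$ over $\{0,1,2\}$ put $q(\sigma)=\sum_{i\ge0}\sigma_i4^{-i}$. These points form a compact set $Q$. If $\sigma$ begins with a 2, the numeral of a move, and another 2, let $V(q(\sigma))\in R^m$ be that move. Otherwise put $V(q(\sigma))=0$.

Suppose two strings first differ at place $i$. Their points are at least $4^{-i}/3$ apart. If their values of $V$ differ, each nonzero value is read from a numeral with at least $i-1$ digits, so its norm is at most $C\exp(-2^i/C)$. By Lemma 2.1, $V$ has a $C^\infty$ extension with $V'=0$ on $Q$.

Deleting the first symbol acts on $Q$ by $q\mapsto4(q-\sigma_0)$, which is affine on three separated pieces. So this map equals $q+\Phi_0'(q)$ for some $\Phi_0\in C^\infty(R)$. Put
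$$\Phi(w,q)=\Phi_0(q)+V(q)^Tw,\qquad s_0=(0,q(\pi)).$$
Each step deletes one symbol and adds $V(q)$ to $w$, so the orbit performs the walk. A move of level $j$ takes $O(\log(j+1))$ steps. During level $j$ we thus have $k=O(2^j\log(j+1)/j)=o(2^j)$, while $F$ changes by at most $2^{1-j}$ per step. ∎

From now on $e_k=(\cos\frac{k\pi}2,\sin\frac{k\pi}2)$. The next example uses the second line of (2.1): an inactive constraint with zero multiplier keeps $d^k$ long, although $\rho_k\to0$.

**Theorem 4.2** *For every $n\ge6$ there is a problem satisfying (H), with $f\in C^{n-5}(R^n)$, $g_1,g_2\in C^\infty$ and $g_2<0$ everywhere, which has a forced sweeping run.*

**Proof** Apply Lemma 4.1 with $m=n-4$, and write $x=(s,y,z)\in R^{n-3}\times R^2\times R$. Let $y_0=0$ and $y_{k+1}=y_k+e_k$, so that $y_k$ cycles through the vertices of a unit square. Put
$$z_k=1/k,\qquad \eta_k=z_k-z_{k+1},\qquad x^k=(s_k,y_k,z_k),\qquad\Delta_k=x^{k+1}-x^k.$$
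The run will be a rescaled tail of this sequence, so we take $k$ large throughout.

*The inactive constraint.* We have $\Delta_k=(\nabla\Phi(s_k),e_k,-z_k^2/(1+z_k))$. Adding to $\Phi$ a function of $y$ and a function of $z$, and cutting off, we obtain $\Theta\in C_c^\infty(R^n)$ with $\nabla\Theta(x^k)=\Delta_k$. Choose $\varepsilon>0$ with $\varepsilon|\Theta|\le\delta_0/4$ and $8\varepsilon\|\nabla\Theta\|^2\le\tau\delta_0$ everywhere. Put
$$g_2=-\frac{\delta_0}2+\varepsilon\Theta,\qquad T=\frac{\varepsilon\|\nabla\Theta\|^2}{-g_2-rz/2},\qquad t_k=T(x^k).$$
Then $-\delta_0<g_2<0$. The function $T$ is smooth for $|z|<\delta_0/(4r)$, and $0<t_k\le\tau$.

*The violated constraint.* Choose $A_1,A_2\in C_c^\infty(R^n)$ which agree at the points $x^k$ with $z/(1-z)$ and $z/(1+z)-rT/2$, respectively. Choose $\chi_1,\chi_2\in C_c^\infty(R^2)$, supported in small discs about the vertices, with
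$$\chi_1(y_k)=\chi_2(y_k)=0,\qquad\nabla\chi_1(y_k)=e_{k-1},\qquad\nabla\chi_2(y_k)=e_k.$$
Their sup norms can be made so small that $E=z(A_1\chi_1+A_2\chi_2)$ satisfies $|\partial_zE|\le\frac12$.

The function $W(y)=64\prod_{i=0}^3\|y-y_i\|^2$ is at least the squared distance from $y$ to the nearest vertex. For a large constant $\Lambda$, put
$$g_1=z+\Lambda W(y)+E,\qquad f=F(s)-g_1,\qquad L_2=\{1\},\quad L_1=\{2\}.$$
Then $R_1=R^n$ and $\partial_zg_1\ge\frac12$, so (H) holds. Moreover $\varphi(x^k)=z_k$, $f(x^k)=F(s_k)-z_k$, and
$$\nabla g_1(x^k)=\big(0,\ \eta_{k-1}e_{k-1}+(\eta_k-t_krz_k/2)e_k,\ 1\big).\tag{4.2}$$

*The direction.* We have $J(x^k,\delta_0)=\{1,2\}$ and $\nabla g_2(x^k)=\varepsilon\Delta_k$. By (4.2), $\nabla g_1(x^k)^T\Delta_k=-t_krz_k/2$. As $\|\Delta_k\|\ge1$, it follows that $\det N^TN\ge\varepsilon^2/2$.

Since $\nabla f=-\nabla g_1$ at $x^k$, this index set gives
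$$P\nabla f=0,\qquad u=(1,0),\qquad v=(0,-g_2),\qquad\rho=rz_k/2.$$
Thus $d^k$ is the unique vector in the span of $\nabla g_1,\nabla g_2$ with $\nabla g_1^Td^k=-\rho$ and $\nabla g_2^Td^k=-g_2-\rho$. By the definition of $T$, this vector is $\Delta_k/t_k$.

*The line search.* Let $h(\sigma)=E(x^k+\sigma\Delta_k)$ for $\sigma\ge0$. Then $h(0)=h(1)=0$, and $h'(1)=\eta_k$ by (4.2). Also $h=0$ for $\sigma\ge2$. The factor $z$ in $E$ gives $|h'|,|h''|\le Cz_k$, with $C$ independent of $k$ and $\Lambda$. Fix $\Lambda>\max\{C,C^2\}$. We have
$$g_1(x^k+\sigma\Delta_k)-z_{k+1}\ge(1-\sigma)\eta_k+h(\sigma)+\Lambda\min\{\sigma^2,(\sigma-1)^2\}.$$
For $\sigma\le\frac12$, the right side is at least $z_k^2/4-Cz_k\sigma+\Lambda\sigma^2>0$. For $\sigma\ge\frac12$, Taylor's formula at 1 shows that it is at least $(\Lambda-C/2)(\sigma-1)^2$. Hence $\psi_k(t)>-\eta_k$ for $t\ne t_k$.

At $t=t_k$, the constraint term of $\psi_k$ equals $-\eta_k$. The objective term is
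$$F(s_{k+1})-F(s_k)+\eta_k-r/k=-r/k+o(1/k)\le-\eta_k.$$
So $t_k$ is the unique minimizer.

*The determinant test.* Finally, compose all data with $x\mapsto x/a$, and replace $x^k$ by $ax^k$. This multiplies $\det N^TN$ by $a^{-4}$. Since $P\nabla f=0$, it multiplies $d^k$ by $a$ and preserves $u,v,\rho$ and $\psi_k$. For small $a>0$, Step 1 therefore accepts $\delta_k=\delta_0$ at every iteration. The resulting run is forced, and it sweeps by Lemma 4.1. ∎

The last example shows that the integral in Theorem 3.1(3) is the right one. It is built on a slowly shrinking square spiral.

Suppose $I(\omega)=\infty$. By (2.3) and monotonicity, $\ell(q)/q\to0$ as $q\to0$. Choose $q_0>0$ with $\ell(q_0)\le q_0/2$, and define
$$q_{k+1}^2=q_k^2-q_k\ell(q_k),\qquad y_k=-q_ke_k-q_{k+1}e_{k+1},\qquad p_k=-2q_ke_k.$$
Then $q_k\downarrow0$, $\|y_k\|_\infty=q_k$, and
$$y_{k+1}-y_k=(q_k+q_{k+2})e_k,\qquad \tfrac12\ell(q_k)\le q_k-q_{k+1}\le\ell(q_k).\tag{4.3}$$

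**Lemma 4.2** *We have $\sum q_k^2=\infty$, and there is a strictly convex $G\in C^{1,\omega}(R^2)$ with $G(y_k)=q_k^2$ and $\nabla G(y_k)=p_k$.*

**Proof** Since $q_k\le2q_{k+1}$,
$$q_k^2=(q_k^2-q_{k+1}^2)\frac{q_k}{\ell(q_k)}\ge\int_{q_{k+1}}^{q_k}\frac{4q^2}{\ell(2q)}\,dq.$$
So the series diverges by (2.3).

For $j\ne k$, put $a=\max\{q_j,q_k\}$, $\mu=\ell(a/2)/a\le\frac14$ and $\kappa=\|p_j-p_k\|\le4a$. Let
$$\Omega=q_j^2-q_k^2-p_k^T(y_j-y_k)=q_j^2+q_k^2+2q_ke_k^Ty_j.$$
We claim that
$$\Omega\ge\mu\kappa^2/32,\qquad\|y_j-y_k\|\le2\kappa.\tag{4.4}$$

(i) Let $j\equiv k\pmod4$. Then $\kappa=2|q_j-q_k|$ and $\Omega=\kappa^2/4$. By (4.3), $|q_{j+1}-q_{k+1}|\le2|q_j-q_k|$. Both claims follow.

(ii) Let $j\not\equiv k\pmod4$. Then $\kappa\ge2a$, which gives the second claim. Also $e_k^Ty_j\ge-q_{j+1}$, so
$$\Omega\ge q_j\ell(q_j)+(q_k-q_{j+1})^2.$$
If $q_j\ge a/2$, the first term is at least $\mu a^2/2$. Otherwise the second is at least $a^2/4$. This proves (4.4).

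To obtain strict convexity, let $S(y)$ be the sum of $S_0$ over the two coordinates of $y$, where $S_0''(t)=\ell(|t|/2)/(128|t|)$ and $S_0''(0)=0$. Then $S$ is strictly convex and $C^2$, with $\|\nabla^2S\|\le\mu/128$ on $[-a,a]^2$.

Subtract $S(y_k)$ and $\nabla S(y_k)$ from the prescribed values and gradients. By (4.4), the new quantities satisfy $\tilde\kappa\le2\kappa$ and $\tilde\Omega\ge\mu\kappa^2/64$. Since $a/2\ge\kappa/8$, we have $\mu\ge4\ell(\kappa/8)/\kappa$. Therefore
$$\tilde\Omega\ge\kappa\,\ell(\kappa/8)/16\ge\tilde\kappa\,\ell(\tilde\kappa/512).$$
Lemma 2.3 gives a convex interpolant $\tilde G$ of the new data. Take $G=\tilde G+S$. ∎

**Theorem 4.3** *If $I(\omega)=\infty$, there is a problem in $R^6$ satisfying (H), with one convex constraint $g$ and $f,g\in C^{1,\omega}$, which has a forced sweeping run. This applies to $\omega(t)=t^\nu$ for every $0<\nu\le1/3$.*

**Proof** Take $\gamma$ from Lemma 2.2 with $D=2$ and $m=3$. By Lemma 2.1, some $F$ with Lipschitz gradient satisfies $F(\gamma(\theta))=\theta$ and $\nabla F(\gamma(\theta))=0$. Let $\theta_k$ be the distance from $\sum_{i<k}q_i^2$ to $2\mathbb Z$. Then $|\theta_{k+1}-\theta_k|\le q_k^2$, and by Lemma 4.2 the $\theta_k$ cluster exactly at $[0,1]$.

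Write $x=(w,y,z)\in R^3\times R^2\times R$, and put
$$x^k=(\gamma(\theta_k),y_k,0),\qquad\Delta_k=x^{k+1}-x^k,\qquad g=z+\Lambda G(y),$$
with the constraint in $L_2$. Then (H) holds and $\varphi_k=\Lambda q_k^2$. Also $q_k\le\|\Delta_k\|\le Cq_k$, with $C$ independent of $\Lambda$. Let $t_*=\min\{\tau,1/r\}$ and fix $\Lambda>\max\{C^2/t_*,2/r\}$.

*The objective.* The number $m_k=-\nabla g(x^k)^T\Delta_k$ lies in $[2\Lambda q_k^2,4\Lambda q_k^2]$. The quadratic
$$r\varphi_kt^2-2m_kt+\|\Delta_k\|^2$$
is positive at $0$, and at $t_*$ it is at most $q_k^2(C^2-3\Lambda t_*)<0$. So it has a root $t_k\in(0,t_*)$, and $t_k\ge\|\Delta_k\|^2/(2m_k)\ge1/(8\Lambda)$. Put $d^k=\Delta_k/t_k$. Then $d^k=O(q_k)$ and
$$\nabla g(x^k)^Td^k=-\hat\rho_k,\qquad\text{where }\hat\rho_k=\tfrac12(\|d^k\|^2+r\varphi_k).\tag{4.5}$$

Let $c_k=(0,0,1)-\nabla g(x^k)-d^k=O(q_k)$. Take a smooth $\chi$, supported in the unit ball and equal to 1 near $0$. Define
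$$f=F(w)-z+\sum_kh_k,\qquad h_k(x)=\chi\Big(\frac{5(x-x^k)}{\ell(q_k)}\Big)\,c_k^T(x-x^k).$$
For $j>k$ we have $\|x^j-x^k\|\ge q_k-q_j\ge\ell(q_k)/2$, so the supports are disjoint. Uniformly in $x$, $\nabla h_k=O(q_k)$ and $\nabla^2h_k=O(q_k/\ell(q_k))$. Hence the series converges in $C^1$. By concavity of $\omega$,
$$\|\nabla h_k(x)-\nabla h_k(x')\|\le C'q_k\min\{1,\|x-x'\|/\ell(q_k)\}\le C'\omega(\|x-x'\|).$$
At most two terms contribute for any pair $x,x'$, so $f\in C^{1,\omega}$. By construction,
$$f(x^k)=\theta_k,\qquad\nabla f(x^k)=-\nabla g(x^k)-d^k.\tag{4.6}$$

*The direction.* The constraint belongs to $J$ for every $\delta_k$. By (4.5) and (4.6), $u=1-\hat\rho_k/\|\nabla g\|^2$ at $x^k$. This is positive for large $k$, so $v=0$. Also $P\nabla f=-Pd^k$, and therefore
$$\alpha=\|d^k\|^2-\hat\rho_k^2/\|\nabla g\|^2+r\varphi_k=\hat\rho_k(1+u).$$
Thus $\rho=\hat\rho_k$, and (2.2) gives the direction $Pd^k-\hat\rho_k\nabla g/\|\nabla g\|^2=d^k$.

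*The line search.* Along the ray, $g$ is strictly convex. Its derivative vanishes at $x^{k+1}$, because $p_{k+1}\perp e_k$. So the constraint term of $\psi_k$ has its unique minimum at $t_k$, with value $-\Lambda q_k\ell(q_k)=o(q_k^2)$. The objective term there is at most $(1-r\Lambda)q_k^2\le-q_k^2$, which is smaller for large $k$. Hence $t_k$ is the unique minimizer of $\psi_k$, and a tail of $\{x^k\}$ is the required run. ∎

**Remark** (1) The behavior in Theorem 4.2 can be removed. In the last two lines of (2.1), multiply $v_j$ by $\min\{1,u_j\}$. Lemma 3.1 remains valid, and now $\|v\|^2\le Cu^Tv$ along bounded runs, so $\|d^k\|^2=O(\rho_k)$. The proof of Theorem 3.1(3) then covers any number of constraints.

(2) Theorem 4.3 is not specific to the projection formula. By (4.5) and (4.6), $d^k$ also minimizes
$$\tfrac14\|d\|^2+\max\{\nabla f(x^k)^Td-r\varphi_k,\ \nabla g(x^k)^Td\},$$
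with multipliers $\frac12,\frac12$. After doubling $f$ and $g$, this is the quadratic direction subproblem of Polak and He [2]. So their direction, if combined with exact line search, produces the same sweeping run.

(3) For exact runs of the original algorithm and $n\ge6$, the least integer order of smoothness that guarantees convergence lies between $n-4$ and $n-1$. We have not determined it. All three examples use specially chosen starting points, and we make no claim about generic ones.
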